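# Optimal accuracy of local cable equations for straight cables with variable radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized cable equation of López-Sánchez and Romero is meant for axons whose radius changes quickly. We determine how accurate it is, and how much a local correction can gain. The reference model is the three-dimensional potential problem with circular cross-sections, a passive membrane and an isopotential exterior. For straight cables with $|R'|\le M$, the worst-case error in the equalizing rates of slow modes is exactly a factor $H(M)$. This number is fixed by the resistance of an hourglass, and it satisfies $\frac\pi4\sqrt{1+M^2}\le H(M)\le\sqrt{1+M^2}$. Every equation of cable form whose coefficients depend locally on the radius, through any number of derivatives, errs by a factor of at least $\sqrt{H(M)}$. This lower bound is attained. We also prove that the heuristic Reguera–Rubí formula bounds the resistance of every straight cable with Lipschitz radius, which sharpens Rayleigh's inequality. For curved cables with $\kappa R\le k<1$ we bound all modes from both sides, with constants that are not claimed to be optimal.

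## I. Introduction

Swollen axons occur in several neurodegenerative diseases, so one would like a cable equation that remains reliable when the wall is steep. The usual candidates have the form

$$c_M\frac{\partial V}{\partial t}=\frac1{r_L\,p(s)}\frac{\partial}{\partial s}\left(\frac1{w(s)}\frac{\partial V}{\partial s}\right)-\frac V{r_M}.\tag{1}$$

Here $c_M$ and $r_M$ are the specific capacitance and resistance of the membrane, and $r_L$ is the interior resistivity. López-Sánchez and Romero [1] take $p=P$, the exact membrane area per unit length, and $w=1/a$, where $a=\pi R^2$. Thus the slope of the wall enters their membrane current but not their axial current.

The axial correction has a long history. For a straight conductor of revolution with unit resistivity, Rayleigh [2] proved that the resistance $\mathcal R$ obeys

$$\mathcal R_0:=\int\frac{ds}{a}\ \le\ \mathcal R\ \le\ \int\frac{1+R'^2/2}{a}\,ds.\tag{2}$$

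The upper integrand reappears in Zwanzig's theory of diffusion in tubes [3]. Reguera and Rubí [4] proposed $w=\sqrt{1+R'^2}/a$ on heuristic grounds, and Kalinay and Percus [5] developed corrections with higher derivatives. These formulas have been tested by simulation and asymptotic expansion [6–8]. In particular, Mangeat, Guérin and Dean [8] showed that they fail for some rapidly varying tubes, and argued that such reductions are unlikely to succeed there. Further criticism appears in [9,10], and curvature corrections in [11,12]. Bucur, Henrot and Michetti [13] proved eigenvalue limits for thin tubes, in a scaling where the slope tends to zero. To our knowledge, neither the sharp error at a fixed slope nor a lower bound for all local corrections was known.

In this paper we obtain both for straight cables. We show that an hourglass maximizes $\mathcal R/\mathcal R_0$ under $|R'|\le M$, and we call the maximum $H(M)$. We also replace $1+R'^2/2$ in (2) by $\sqrt{1+R'^2}$, so the quadratic dependence on the slope becomes linear. We then transfer these bounds to the voltage modes. Finally, we assemble two smooth cables from the same pieces. No local equation separates their first modes asymptotically, but their true equalizing rates differ by almost $H(M)$. It follows that local corrections can reduce the worst-case factor from $H(M)$ to $\sqrt{H(M)}$, and no further.

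Sections II and III set up the geometry and the equations. Section IV treats the hourglass, and Section V the Reguera–Rubí formula. Section VI concerns the modes of general cables, Section VII constructs the two cables, and Section VIII is a summary.

## II. Cable geometry

Let $\gamma(s)$, $0\le s\le L$, be a smooth curve parametrized by arc length, with curvature $\kappa$. The cable $\Omega$ is the union of the normal discs of radius $R(s)>0$, which we assume to be disjoint. Its lateral surface $\Gamma$ is the membrane. Throughout, $R$ is Lipschitz, $M>0$, and

$$|R'|\le M,\qquad \kappa R\le k<1.$$

We use polar coordinates $(r,\varphi)$ in a normal frame that does not rotate about the tangent. The angle $\varphi$ differs from the Frenet–Serret angle $\theta$ by a function of $s$, which absorbs the torsion. The metric is

$$h^2ds^2+dr^2+r^2d\varphi^2,\qquad h=1-\kappa r\cos\theta.$$

The area coefficient of [1] is $P=R\int_0^{2\pi}\sqrt{h^2+R'^2}\,d\varphi$, evaluated at $r=R$. If $\langle\cdot\rangle$ denotes the mean over $\varphi$, then

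$$\langle h\rangle=1,\qquad\langle 1/h\rangle=(1-\kappa^2r^2)^{-1/2}\le\beta^2,\qquad \beta:=(1-k^2)^{-1/4}.\tag{3}$$

For a straight cable we take $k=0$ and $\beta=1$. Unless we say otherwise, constants $C$ depend only on $M$ and $k$.

## III. Cable equations and resistance

### A. Voltage modes

The interior potential $u$ is harmonic, the two ends are insulated, and on $\Gamma$

$$c_Mu_t+u/r_M+r_L^{-1}\partial_nu=0.$$

The modes decay at the rates $1/(r_Mc_M)+\sigma_n/(r_Lc_M)$, where $0=\sigma_0<\sigma_1\le\cdots$ are the min–max values of $\int_\Omega|\nabla u|^2\big/\int_\Gamma u^2$. Only the second term depends on the geometry, and we call it the *equalizing rate*.

Equation (1) with sealed ends replaces $\sigma_n$ by the min–max values $\lambda_n[p,w]$ of $\int V'^2w^{-1}ds\big/\int pV^2ds$. For the equation of [1] we write $\mu_n=\lambda_n[P,1/a]$.

A mode is *slow* when $\sigma_nR_{\max}$ is small. This is the regime of cable theory. With the parameters of [1], a mode whose two rates are equal has $\sigma_nR=r_LR/r_M\approx3\times10^{-6}$.

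### B. Resistance of a straight cable

The resistance of the part of a straight cable above an interval $J$ is defined by

$$1/\mathcal R(J)=\min\int|\nabla u|^2,$$

where $u=0$ on one end disc and $u=1$ on the other. Restricting trial functions shows that a narrower cable has a larger resistance. Joining trial functions shows that resistance is superadditive over adjacent intervals. Functions of $s$ alone give $\mathcal R\ge\mathcal R_0$.

We also need the dual description, which is Thomson's principle. On the region $Q=\{s\in J,\ 0<r<R(s)\}$ put

$$e_\Psi(s)=\frac1{2\pi}\int_0^{R(s)}\frac{|\nabla\Psi|^2}{r}\,dr,\qquad E(\Psi)=\int_J e_\Psi\,ds.$$

Let $u(s,r)$ be smooth and let $\Psi\in H^1(Q)$ vanish on the axis. Suppose that on each end either $\Psi=0$ or $u$ is constant. Green's formula and the Cauchy–Schwarz inequality give

$$\left|\int_{\rm wall}\Psi\,du\right|=\left|\iint_Q(\Psi_ru_s-\Psi_su_r)\right|\le E(\Psi)^{1/2}\left(2\pi\iint_Q|\nabla u|^2r\right)^{1/2}.\tag{4}$$

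Call $\psi\in H^1(Q)$ a *stream function* if it is $0$ on the axis and $1$ on the wall. By (4) and density, $E(\psi)\ge\mathcal R$.

Now let $u$ be the minimizing potential, which is axisymmetric and carries the current $1/\mathcal R$. Then $\psi=2\pi\mathcal R\int_0^ru_s\,r'dr'$ is a stream function with $|\nabla\psi|=2\pi\mathcal Rr|\nabla u|$. Therefore

$$\mathcal R=\min_\psi E(\psi).\tag{5}$$

The trial function $r^2/R^2$ gives the upper bound in (2).

The minimizer in (5) is unique, so truncation shows that $0\le\psi\le1$. To estimate it near the axis, extend $R$ and $\psi$ by even reflection in the ends. The function $\chi=\psi/r^2$ is smooth and even in $r$, and it satisfies $\chi_{ss}+\chi_{rr}+3\chi_r/r=0$. Hence it is harmonic in the variables $(s,y)\in\mathbb R\times\mathbb R^4$, where $r=|y|$.

The ball of radius $d=R(s)/\sqrt{1+M^2}$ about $(s,0)$ lies in the domain of $\chi$. Since $0\le\chi\le|y|^{-2}$, the integral of $\chi$ over this ball is at most $Cd^3$. The mean value property gives $\chi(s,r)\le C/d^2$ for $r\le d/2$. For larger $r$ the same bound follows from $\psi\le1$. Adding the interior gradient estimate for $\chi$, we obtain

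$$0\le\psi\le\min\left(1,\frac{C_0r^2}{R^2}\right),\qquad|\psi_s|\le\frac{Cr^2}{R^2(R-r)},\tag{6}$$

where $C_0$ depends only on $M$.

## IV. An extremal cable with a variable radius

Consider the ideal cable $R(s)=1+M|s|$, which we call the hourglass. Its resistance $\mathcal R_T$ over $[-T,T]$ increases with $T$. By (2) it has a finite limit $\mathcal R_\infty$. The corresponding value of $\int ds/a$ is $2/(\pi M)$, so we define

$$H(M)=\frac{\pi M}2\,\mathcal R_\infty\ \ge 1.\tag{7}$$

We will show that no cable of slope at most $M$ has a larger ratio.

Let $K=\{r\ge Z(s)\}$, where $Z$ is positive and Lipschitz on $\mathbb R$. Define $\operatorname{cap}K$ as the infimum of $E(\psi)$ over functions on the half-plane that are $H^1$ on bounded sets, vanish on the axis and equal $1$ on $K$. We may assume $0\le\psi\le1$. The identity

$$E(\max(\psi_1,\psi_2))+E(\min(\psi_1,\psi_2))=E(\psi_1)+E(\psi_2)$$

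yields Choquet's strong subadditivity [14]:

$$\operatorname{cap}(K\cup K')+\operatorname{cap}(K\cap K')\le\operatorname{cap}K+\operatorname{cap}K'.\tag{8}$$

In contrast, the resistance used by the cable equation is a measure of $K$:

$$\nu(K):=\frac2\pi\iint_K\frac{dr\,ds}{r^3}=\int_{\mathbb R}\frac{ds}{\pi Z^2}.$$

It therefore satisfies (8) with equality.

Call $\{r\ge\rho+M|s-s_0|\}$, with $\rho>0$, a *wedge*. The wedge with $\rho=1$ has capacity $\mathcal R_\infty$. Indeed, (5) bounds its capacity below by every $\mathcal R_T$. Conversely, the minimizers on $[-T,T]$ have a local weak $H^1$ limit along a subsequence, and this limit is admissible with energy at most $\mathcal R_\infty$. Both $\operatorname{cap}$ and $\nu$ scale as an inverse length. Thus

$$\operatorname{cap}K=H(M)\,\nu(K)\quad\text{for every wedge }K.\tag{9}$$

Now take any profile with $|R'|\le M$. Fix $0<\varepsilon<\min R$, and choose nodes $0=s_0<\dots<s_m=L$ with gaps at most $\varepsilon/M$. Set

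$$K_j=\{r\ge R(s_j)-\varepsilon+M|s-s_j|\},\qquad U_j=K_0\cup\dots\cup K_j.$$

In the coordinates $x=r+Ms$ and $y=r-Ms$, the wedge $K_j$ is a quadrant $\{x\ge x_j,\ y\ge y_j\}$. The slope condition makes $x_j$ nondecreasing and $y_j$ nonincreasing. Consequently

$$U_{j-1}\cap K_j=\{x\ge x_j,\ y\ge y_{j-1}\},$$

which is again a wedge. By (8), (9) and induction,

$$\operatorname{cap}U_j\le H\big[\nu(U_{j-1})+\nu(K_j)-\nu(U_{j-1}\cap K_j)\big]=H\nu(U_j).$$

The lower boundary $Z$ of $U_m$ satisfies $R-\varepsilon\le Z\le R$ on $[0,L]$. Hence $\mathcal R\le\operatorname{cap}U_m$ by (5). Letting $\varepsilon\to0$, we find

$$\mathcal R\le H\left[\mathcal R_0+\frac1{\pi MR(0)}+\frac1{\pi MR(L)}\right].$$

Apply this inequality to $N$ copies of the cable, alternately reflected, whose resistance is at least $N\mathcal R$. After division by $N$, the end terms vanish as $N\to\infty$. We have proved the following.

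**Theorem 1.** *Every straight cable with $|R'|\le M$ satisfies $\mathcal R_0\le\mathcal R\le H(M)\mathcal R_0$. The cylinder and the truncated hourglasses show that both constants are optimal.*

## V. A bound with the local slope

### A. The Reguera–Rubí formula

We use the method of parallel curves [15] in the hyperbolic metric of the half-plane. For unweighted plane condensers, related hyperbolic estimates are due to Gehring [16]. A small viscosity will keep the curves smooth.

Let $R$ be smooth and periodic. In this subsection, integrals in $s$ run over one period. For $\varepsilon>0$ solve

$$v_t=\varepsilon v_{ss}+F,\qquad F=\frac{\sqrt{v^4+v_s^2}}{v},\qquad v(s,0)=\frac1{R(s)}.\tag{10}$$

We have $F=v$ at spatial extrema, and $\partial F/\partial v\le1$ everywhere. The maximum principle, applied to $v$ and to $v_s$, gives

$$\min v(\cdot,0)\le v\le e^t\max v(\cdot,0),\qquad|v_s|\le e^t\max|v_s(\cdot,0)|.\tag{11}$$

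A semilinear heat equation on a circle, with smooth data and nonlinearity, has a smooth solution for as long as its $C^1$ norm stays bounded [17]. Since $v$ also stays away from zero, the solution of (10) exists for all $t$.

The curve $r=\rho(s,t):=1/v(s,t)$ has the weighted length

$$W(t)=\int\frac{\sqrt{1+\rho_s^2}}{\rho^2}\,ds=\int\Lambda(v,v_s)\,ds,\qquad\Lambda=\sqrt{v^4+v_s^2}.$$

The function $\Lambda$ is jointly convex in its two arguments. After integration by parts, the viscous term contributes to $W'$ the quantity

$$-\varepsilon\int(\Lambda_{11}v_s^2+2\Lambda_{12}v_sv_{ss}+\Lambda_{22}v_{ss}^2)\,ds\le0.$$

For the other term, write $v_s=v^2\tan\vartheta$ with $|\vartheta|<\pi/2$. Then

$$\Lambda=v^2\sec\vartheta,\quad F=v\sec\vartheta,\quad\Lambda_1=2v\cos\vartheta,\quad\Lambda_2=\sin\vartheta.$$

Two integrations by parts give

$$W'\le\int(2v^2+F_s\sin\vartheta)=\int(2v^2-v\vartheta_s)=\int\Lambda\,(2\cos\vartheta+\vartheta\sin\vartheta).$$

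Since $\vartheta\sin\vartheta\le2\tan(\vartheta/2)\sin\vartheta=2-2\cos\vartheta$, we conclude that

$$W(t)\le e^{2t}W(0).\tag{12}$$

Let $u$ be smooth and axisymmetric on $\mathbb R^3$, increasing by $1$ over each period, and put $G=|\nabla u|^2$. The Cauchy–Schwarz inequality along the curve $r=\rho(s,t)$ gives

$$\frac1{W(t)}\le\int G(s,\rho)\,\rho^2\sqrt{1+\rho_s^2}\,ds=\int G(s,\rho)\left(-\rho\rho_t-\varepsilon\rho^3v_{ss}\right)ds.$$

The viscous part equals $\varepsilon\int v_s\,\partial_s[G(s,\rho)\rho^3]\,ds$. By (11) it is $O(\varepsilon)$ on bounded time intervals. Integrating over $0\le t\le T$ and using (12), we obtain

$$\frac{1-e^{-2T}}{2W(0)}\le\int\!\!\int_0^{R(s)}G\,r\,dr\,ds+O(\varepsilon).$$

Let $\varepsilon\to0$ and then $T\to\infty$. The result is

$$\int_{\rm period}|\nabla u|^2\ \ge\ \left(\int\frac{\sqrt{1+R'^2}}{a}\,ds\right)^{-1}.\tag{13}$$

Mollifying $R$ extends (13) to Lipschitz profiles. Density then extends it to axisymmetric $H^1$ potentials.

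For a finite cable, extend $R$ evenly with period $2L$, and extend the minimizing potential by odd reflections. Half of this potential increases by $1$ per period and has energy $1/(2\mathcal R)$ per period. So (13) gives the following.

**Theorem 2.** *Every straight cable with positive Lipschitz radius satisfies*

$$\mathcal R\le\int_0^L\frac{\sqrt{1+R'^2}}{\pi R^2}\,ds.\tag{14}$$

In other words, measuring length along the axis underestimates the resistance, and measuring it along the membrane overestimates it. Inequality (13) also says that the Reguera–Rubí formula never overestimates the effective diffusivity of a periodic Lipschitz tube of revolution.

### B. The size of $H(M)$

Theorem 2 gives $H\le\sqrt{1+M^2}$. For lower bounds we use trial potentials on the hourglass that equal $0$ far to the left and $1$ far to the right.

Let $\alpha=\arctan M$. On either side of the waist, the surface at distance $t$ from the waist disc has area

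$$\pi\left[1+2\alpha t+2(1-\cos\alpha)t^2\right]\le\pi(1+\alpha t)^2.$$

Functions of the signed distance therefore give $\mathcal R_\infty\ge2/(\pi\alpha)$.

Next take oblate spheroidal coordinates $s=c\xi\eta$, $r=c\sqrt{(1+\xi^2)(1-\eta^2)}$. In the hyperboloid $\eta>\eta_0$, a function $f(\xi)$ has energy $2\pi c(1-\eta_0)\int(1+\xi^2)f'^2d\xi$. The infimum is the classical value $2c(1-\eta_0)$. Choose $c=\sqrt{1+M^2}/M$ and $\eta_0=1/(1+M^2)$. The wall of this hyperboloid is

$$r^2=\frac{2+M^2}{1+M^2}+(2+M^2)M^2s^2\ \ge\ (1+M|s|)^2,$$

so it contains the hourglass. Hence $\mathcal R_\infty\ge\sqrt{1+M^2}/(2M)$. Altogether,

$$\max\left\{\frac M{\arctan M},\ \frac\pi4\sqrt{1+M^2}\right\}\le H(M)\le\sqrt{1+M^2}.\tag{15}$$

In particular, $H(M)>1$. Notice also that any universal bound $\mathcal R\le\int\Phi(|R'|)\,ds/a$ requires $\Phi\ge H$. Thus at no slope can the integrand in (14) be lowered by more than the factor $\pi/4$.

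## VI. General properties

### A. Bounds for all modes

We now allow curvature and torsion. Let $f\in L^2(\Gamma)$ have mean zero and norm one. Let $I(s)$ be its integral over the membrane between $0$ and $s$. Then $I(0)=I(L)=0$ and $\|I'\|_{L^2}\le C\sqrt{R_{\max}}$. Put

$$\|f\|_*=\sup_u\frac{|\int_\Gamma fu|}{\|\nabla u\|_{L^2(\Omega)}}.$$

The max–min principle for the two inverse operators reads

$$\sigma_n^{-1/2}=\max_X\min_{f}\|f\|_*,\qquad\lambda_n[P,w]^{-1/2}=\max_X\min_{f}\left(\int wI^2\right)^{1/2}.\tag{16}$$

Here $X$ runs over the $n$-dimensional spaces of mean-zero functions, and $f$ over the unit vectors of $X$.

Let $u$ be smooth and let $\bar u=\langle u\rangle$. On each normal disc, Fourier series give $\int_0^{2\pi}(u-\bar u)^2|_{r=R}\,d\varphi\le\int_{\rm disc}|\nabla_\perp u|^2$. Hence

$$\|u-\bar u\|_{L^2(\Gamma)}\le C\sqrt{R_{\max}}\,\|\nabla u\|.$$

By (3) we also have $\bar u_s^2\le\langle u_s^2/h\rangle$ and $\bar u_r^2\le\beta^2\langle hu_r^2\rangle$. Therefore $2\pi\iint_Q|\nabla\bar u|^2r\le\beta^2\|\nabla u\|^2$.

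Take any stream function of the straight cable with the same profile that satisfies $0\le\psi\le C_1r^2/R^2$. Then $\int_0^R\psi^2dr/r\le C_1^2/4$, so

$$\left|E(I\psi)^{1/2}-\Big(\int e_\psi I^2\Big)^{1/2}\right|\le C_1\|I'\|.\tag{17}$$

Since $\int_\Gamma f\bar u=-\int_{\rm wall}I\,d\bar u$, inequality (4) with $\Psi=I\psi$ yields

$$\|f\|_*\le\beta\Big(\int e_\psi I^2\Big)^{1/2}+C(1+C_1)\sqrt{R_{\max}}.\tag{18}$$

For the rest of this section, $\psi$ is the minimizer on $[0,L]$ and $e=e_\psi$. We compare $e$ with the resistance of a subinterval $J=[s_1,s_2]$, whose own minimizer we call $\psi_J$.

Let $\zeta_i$ be the tent function of height $1$ at $s_i$ and half-width $R(s_i)/(2M+2)$. Put

$$B=\max(\zeta_1,\zeta_2)\min(1,C_0r^2/R^2).$$

On the support of $\zeta_i$ the radius is comparable to $R(s_i)$, and $|\nabla B|\le Cr/R^2$. Thus $E(B)\le C/R(s_1)+C/R(s_2)$.

By (6), $B$ dominates both $\psi$ and $\psi_J$ on the sections $s=s_i$. So the function equal to $\max(\psi_J,B)$ over $J$, and to $\max(\psi,B)$ elsewhere, is a stream function. The minimality of $\psi$ gives

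$$\int_Je\,ds\le\mathcal R(J)+\frac C{R(s_1)}+\frac C{R(s_2)}.\tag{19}$$

Let $w$ be either $H(M)/a$ or $\sqrt{1+R'^2}/a$. By Theorems 1 and 2, $\mathcal R(J)\le\int_Jw$. Apply (19) to each component of $\{I^2>t\}$ and integrate over $t>0$. The area formula and $w\ge1/a$ give

$$\int eI^2\le\int wI^2+C\int\frac{|II'|}R\le\left[\Big(\int wI^2\Big)^{1/2}+C\|I'\|\right]^2.$$

Inserting this into (18) and using (16) bounds $\sigma_n^{-1/2}$ from above. In the other direction, the trial functions $u=V(s)$ and (3) give $\sigma_n\le\beta^2\mu_n$.

**Theorem 3.** *Let $|R'|\le M$ and $\kappa R\le k<1$. For every $n\ge1$,*

$$\frac1{\beta\sqrt{\mu_n}}\le\frac1{\sqrt{\sigma_n}}\le\beta\min\left\{\sqrt{\frac{H(M)}{\mu_n}},\ \lambda_n\Big[P,\tfrac{\sqrt{1+R'^2}}{a}\Big]^{-1/2}\right\}+C\sqrt{R_{\max}}.$$

*The constant depends only on $M$ and $k$. In particular, it is independent of $n$, the length, the torsion and the smallest radius.*

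### B. A nonlocal coefficient

For straight cables, the choice $w=e$ removes the factor $H$. The idea of reading a coefficient off a stationary flow is due to Kalinay and Percus [5]. Here we obtain a uniform error bound for our version of it.

Let $f=f(s)$ be bounded and normalized as above. Let $u$ be harmonic, with $\partial_nu=f$ on $\Gamma$ and insulated ends. The function $\Psi=-2\pi\int_0^ru_s\,r'dr'$ equals $I$ on the wall, and $E(\Psi)=\|\nabla u\|^2=\|f\|_*^2$.

The difference $\phi=\Psi-I\psi$ vanishes on the wall and on the axis. Write $E(\cdot,\cdot)$ for the bilinear form of $E$. The minimality of $\psi$ gives $E(\psi,I\phi)=0$, and therefore

$$E(I\psi,\phi)=\frac1{2\pi}\iint_Q I'\,\frac{\psi\phi_s-\phi\psi_s}{r}.$$

Use (6) and Hardy's inequality $\int_0^R\phi^2(R-r)^{-2}dr\le4\int_0^R\phi_r^2\,dr$. On each section they give

$$\int_0^R\frac{|\psi\phi_s|+|\phi\psi_s|}r\,dr\le C\left(\int_0^R\frac{|\nabla\phi|^2}r\,dr\right)^{1/2}.$$

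Hence $|E(I\psi,\phi)|\le C\|I'\|E(\phi)^{1/2}$. Completing the square gives $E(\Psi)\ge E(I\psi)-C\|I'\|^2$. With (17), this shows that

$$\Big(\int eI^2\Big)^{1/2}\le\|f\|_*+C\sqrt{R_{\max}}.$$

The second maximum in (16) is attained on a span of one-dimensional eigenfunctions, which are bounded functions of $s$. Together with (18), we conclude that for straight cables

$$\left|\sigma_n^{-1/2}-\lambda_n[P,e]^{-1/2}\right|\le C\sqrt{R_{\max}},\qquad n\ge1.\tag{20}$$

However, $e(s)$ depends on the whole profile. The next section shows that no local coefficient can replace it.

## VII. Cables with trains of swellings

A *local cable equation* is a rule that determines the positive numbers $p(s)$ and $w(s)$ in (1) from the germ of $t\mapsto R(s+t)$ at $t=0$. We require only that $p$ and $w$ be integrable for each smooth profile. The rule may use $M$ and all the derivatives of $R$. This includes the coefficients of [1,3,4], and the truncations of [5] whenever they stay positive.

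We measure the worst-case error on slow modes by the *distortion*

$$\mathcal D(M)=\lim_{\delta\to0}\ \sup\ \max\left\{\frac{\lambda_n[p,w]}{\sigma_n},\frac{\sigma_n}{\lambda_n[p,w]}\right\}.$$

The supremum runs over all smooth straight cables with $|R'|\le M$, and all $n\ge1$ with $\sigma_nR_{\max}\le\delta$.

### A. Two cells made of the same pieces

Fix $b>1$ and positive integers $m,q$. Put

$$\rho_j=1+\frac{j(b-1)}m,\qquad\ell=\Big(1+\frac1m\Big)\frac{b-1}{mM}.$$

Let $A_j$ be a smooth nondecreasing profile of length $\ell$ that goes from $\rho_{j-1}$ to $\rho_j$, has slope at most $M$, and is constant near both ends. Let $\bar A_j$ be its mirror image. Writing concatenation as a product, define

$$\begin{aligned}\text{cell 1}&=(\bar A_m\cdots\bar A_1\,A_1\cdots A_m)^q,\\ \text{cell 2}&=\bar A_m\cdots\bar A_1\,(A_1\bar A_1)^{q-1}A_1\cdots(A_m\bar A_m)^{q-1}A_m.\end{aligned}$$

The first cell has $q$ deep constrictions. The second has one, followed by a long rippled ascent. Both are smooth, and both begin and end at radius $b$.

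Each cell contains every piece exactly $q$ times. Hence the cells have the same membrane area $S$. For any local equation they also have the same integrals $\bar p=\int p$ and $\bar w=\int w$.

Each of the $q$ blocks of cell 1 fits inside the hourglass and has half-length at least $(b-1)/M$. So the resistance of this cell satisfies

$$\mathcal R^{(1)}\ge q\,\mathcal R_{(b-1)/M}.$$

In cell 2, replace each factor $(A_j\bar A_j)^{q-1}$ by a cylinder of the same length and radius $\rho_{j-1}$. Call the resulting profile $\tilde R$, so that $R/b\le\tilde R\le R$. Then $\tilde\psi=\min(1,r^2/\tilde R^2)$ is a stream function for cell 2. Its energy is

$$E^{(2)}=\int\frac{1+\tilde R'^2/2}{\pi\tilde R^2}\,ds=(q-1)\sum_{j=1}^m\frac{2\ell}{\pi\rho_{j-1}^2}+O(1),$$

where the last term does not depend on $q$. As $m\to\infty$, the sum tends to $\frac2{\pi M}(1-1/b)$.

Given $\varepsilon>0$, we choose first $b$, then $m$, then $q$ large. By (7) we obtain

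$$\mathcal R^{(1)}/E^{(2)}\ge H(M)-\varepsilon.\tag{21}$$

### B. Their slow modes

Let cable $i$ consist of $N$ copies of cell $i$. For any positive integrable coefficients that repeat from cell to cell, we claim that

$$\lim_{N\to\infty}N^2\lambda_1[p,w]=\frac{\pi^2}{\bar p\,\bar w}.\tag{22}$$

To see this, use the variable $x=(N\bar w)^{-1}\int_0^sw$. The Rayleigh quotient becomes

$$\frac1{N^2\bar p\,\bar w}\,\frac{\int_0^1V_x^2\,dx}{\int_0^1V^2\,d\omega_N},$$

where the measure $\omega_N$ gives mass $1/N$ to each interval $[j/N,(j+1)/N]$. Therefore

$$\left|\int V^2d\omega_N-\int V^2dx\right|\le\frac1N\int(V^2+V_x^2)\,dx,$$

and the min–max principle gives (22). In particular, every local equation predicts asymptotically the same first eigenvalue for the two cables.

The true eigenvalues behave differently. For cable 2, apply (18) to the repeated function $\tilde\psi$, with $C_1=b^2$. The additive error does not depend on $N$. Then (16) and (22) give

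$$\liminf N^2\sigma_1^{(2)}\ge\frac{\pi^2}{S\,E^{(2)}}.$$

For cable 1, let $u\in[0,1]$ be the minimizing potential of a cell. Set $x=(j+u)/N$ on copy $j$, where $0\le j<N$. Use the trial functions $V(x)$ with $V\in\operatorname{span}\{1,\cos\pi x\}$. Riemann sums give, uniformly for normalized $V$,

$$\int_\Omega|\nabla V(x)|^2=\frac{\int_0^1V'^2+o(1)}{N\mathcal R^{(1)}},\qquad\int_\Gamma V(x)^2=NS\left(\int_0^1V^2+o(1)\right).$$

Hence $\limsup N^2\sigma_1^{(1)}\le\pi^2/(S\mathcal R^{(1)})$. By (21),

$$\liminf_{N\to\infty}\ \sigma_1^{(2)}/\sigma_1^{(1)}\ge H(M)-\varepsilon.\tag{23}$$

Both modes are slow, because $R_{\max}=b$ and $\sigma_1\le\mu_1\to0$.

### C. The optimal local equation

For any local equation, (22) and (23) imply

$$\mathcal D^2\ge\liminf_{N\to\infty}\frac{\lambda_1^{(1)}}{\sigma_1^{(1)}}\cdot\frac{\sigma_1^{(2)}}{\lambda_1^{(2)}}\ge H(M)-\varepsilon.$$

For the equation of [1], the second factor is at most $1$. In that case we get the stronger bound $\mathcal D\ge H(M)-\varepsilon$.

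Conversely, if $\sigma_nR_{\max}\le\delta$ and $\delta$ is small, Theorem 3 gives

$$1\le\frac{\mu_n}{\sigma_n}\le\frac{H(M)}{(1-C\sqrt\delta)^2}.$$

Multiplying $w$ by $\sqrt{H(M)}$ divides $\mu_n$ by the same number. We arrive at the main result.

**Theorem 4.** *For slow modes of straight cables with $|R'|\le M$:*

1. *The equation of López-Sánchez and Romero has distortion exactly $H(M)$.*
2. *Every local cable equation has distortion at least $\sqrt{H(M)}$, already on the first mode.*
3. *The local equation with $p=P$ and $w=\sqrt{H(M)}/a$ has distortion exactly $\sqrt{H(M)}$.*

By (20), the nonlocal choice $p=P$, $w=e$ has distortion $1$. So the locality assumption in part 2 cannot be dropped. Table I shows the size of these factors.

| Slope bound $M$ | Equation of [1] | Best local equation |
|---|---|---|
| 1 | 1.27–1.42 | 1.12–1.19 |
| 2 | 1.80–2.24 | 1.34–1.50 |
| 5 | 4.00–5.10 | 2.00–2.26 |

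*Table I. Intervals containing the distortion, computed from (15) and rounded outward.*

## VIII. Summary

Among straight cables with slope at most $M$, the hourglass gives the largest ratio $H(M)$ between the true resistance and the value used in cable theory. The Reguera–Rubí formula is a rigorous upper bound for the resistance, and it is within a factor $4/\pi$ of the best possible at each slope.

On slow modes of these cables, the equation of [1] has worst-case error exactly $H(M)$. The best local equation has error exactly $\sqrt{H(M)}$, which is of order $\sqrt M$ for steep walls. A constant rescaling of the resistivity attains this value, so higher derivatives of the radius gain nothing in the worst case. The construction works at every scale, so the obstruction persists in arbitrarily thin fibres.

We have not found a closed form for $H(M)$. For curved cables, Theorem 3 holds uniformly in the torsion, but we have not determined its optimal dependence on the curvature. Active membranes and noncircular sections were not considered.
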